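# When Loss Reweighting Forgets Its Initialization: A Sharp ln 2 Threshold for Cross-Entropy Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-adaptive reweighting gives more weight to domains with lower loss, and more weight tends to lower their loss further. We ask when this feedback has a unique outcome. For unrestricted predictors under cross-entropy, weights $w_i\propto\ell_i^{-\alpha}$ have a unique equilibrium on every data mixture if and only if $\alpha\le\ln2\approx0.693$. This covers the inverse-square-root rule of LARE and excludes inverse-loss weighting. Below the threshold, repeated refitting converges globally at a linear rate independent of the data, the vocabulary, and the number of domains. For $\ln2<\alpha<1$, two domains can be bistable, and the objective that the controller descends is NP-hard to approximate. We also characterize all smooth decreasing rules whose equilibria are always globally optimal. The main tool is a strengthening of Gibbs' inequality.

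## 1 Introduction

Loss weights offer a way to steer multi-domain pretraining without changing the sampled data. J. Li et al. (2026) choose them online with LARE, which weights each domain by the inverse square root of its running cross-entropy. They motivate the exponent by a gradient-noise calculation and observe that the weights settle during training.

It is not obvious that the weights should settle at a value determined by the data. A domain that gets ahead receives more weight, which can push it further ahead. If this feedback is strong enough, an early advantage becomes permanent. The outcome then depends on training history, which is one of the problems that a stationary mixture is meant to remove.

We therefore ask: **how strongly can a controller favor low-loss domains and still have only one equilibrium?** For least squares, the classical answer is the exponent $1/2$, because the implicit objective is then a sum of norms. For cross-entropy, the corresponding objective is in general convex in neither logits nor probabilities. Our contributions are as follows.

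- **The critical exponent.** For the rule $(\ell+\epsilon)^{-\alpha}$, the threshold is exactly $\ln2+\epsilon$. Up to it, full-batch LARE on unrestricted logits converges to the same predictor from every initialization (Theorem 1).
- **A computational transition at the same point.** Below the threshold, a dimension-free error bound holds at every predictor and gives linear convergence (Theorem 2). Above it, approximating the optimum is NP-hard (Theorem 3).
- **A complete classification.** A decreasing rule has only globally optimal equilibria exactly when its decay scale dominates a concave function satisfying one two-point inequality (Theorem 4).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Low Losses Reinforce Their Own Weights

### 2.1 Equilibria and the Implicit Objective

An *instance* has finitely many contexts $x$, each with a finite set of at least two labels $y$. It has domains $P_1,\dots,P_k$, which are distributions on pairs $(x,y)$, and mixture proportions $\pi_i>0$. We assume that each pair has positive probability in some domain. The domains may otherwise overlap and disagree arbitrarily.

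A *predictor* $q$ assigns a positive probability vector $q(\cdot\mid x)$ to each context. Its domain losses, in nats, and its weighted loss are

$$
\ell_i(q)=\mathbb E_{P_i}[-\ln q(y\mid x)],\qquad L_w(q)=\sum_i\pi_iw_i\ell_i(q).
$$

For positive weights $w$, the unique minimizer of $L_w$ is $q_w(y\mid x)\propto\sum_i\pi_iw_iP_i(x,y)$.

A *rule* is a $C^1$ function $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi'<0$. It selects the weights $w_i(q)=\varphi(\ell_i(q))$ and defines the *refit map* $T(q)=q_{w(q)}$. Normalizing the weights does not change $T$. An *equilibrium* is a fixed point of $T$.

Let $\psi'=\varphi$, and define the implicit objective

$$
F(q)=\sum_i\pi_i\,\psi(\ell_i(q)),\qquad F^\star=\inf_qF(q).
$$

At $q$, the gradient of $F$ equals that of $L_w$ with $w=w(q)$ held fixed. The equilibria are therefore exactly the critical points of $F$. Our main example is the *power rule*

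$$
\varphi(\ell)=(\ell+\epsilon)^{-\alpha},\qquad \psi(\ell)=\frac{(\ell+\epsilon)^{1-\alpha}}{1-\alpha},\qquad 0<\alpha<1,\quad\epsilon\ge0. \tag{1}
$$

LARE uses $\alpha=1/2$ and $\epsilon=10^{-8}$.

### 2.2 Two Domains Can Be Bistable

Take one context, two labels, and two equally frequent domains, each of which always emits its own label. If $z$ is the logit and $\sigma(z)=\ln(1+e^{-z})$, the losses are $\sigma(z)$ and $\sigma(-z)$. Under the power rule,

$$
T(z)=\alpha\ln\frac{\sigma(-z)+\epsilon}{\sigma(z)+\epsilon},\qquad T'(0)=1-\kappa,\qquad F''(0)=\frac{\kappa\,\varphi(\ln2)}4,\qquad \kappa:=1-\frac{\alpha}{\ln2+\epsilon}. \tag{2}
$$

The function $F$ is even and tends to infinity with $|z|$. If $\kappa<0$, the balanced predictor is a local maximum. There are then at least two global minimizers, which favor opposite domains.

## 3 The Critical Exponent Is ln 2

### 3.1 No Mixture Becomes Bistable Earlier

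More domains and contexts create more feedback loops, but they do not lower the threshold. To include the training dynamics, give each context its own softmax logits, collected in $\theta$. Full-batch LARE with running losses $h_t\in(0,\infty)^k$ is

$$
w_{i,t}=\frac{\varphi(h_{i,t})}{\sum_j\pi_j\varphi(h_{j,t})},\qquad \theta_{t+1}=\theta_t-\eta\nabla L_{w_t}(\theta_t),\qquad h_{t+1}=\beta h_t+(1-\beta)\ell(\theta_t). \tag{3}
$$

**Theorem 1 (Critical exponent).** *The power rule (1) has exactly one equilibrium in every instance if and only if $\alpha\le\ln2+\epsilon$. In that case the equilibrium $q^\star$ minimizes $F$. Moreover, for every instance, initialization, and $\beta\in[0,1)$, the predictors in (3) converge to $q^\star$ for all sufficiently small $\eta>0$.*

For $\epsilon=0$, the proof rests on the following inequality for positive probability vectors $q,q'$:

$$
\sum_yq_y\ln\frac1{q_y}\;\le\;\sum_yq_y\Bigl(\ln\frac1{q_y}\Bigr)^{\alpha}\Bigl(\ln\frac1{q'_y}\Bigr)^{1-\alpha},\qquad0\le\alpha\le\ln2. \tag{4}
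$$

The case $\alpha=0$ is Gibbs' inequality. Appendix B.1 proves a more general form, and Appendix B.2 deduces the theorem.

### 3.2 Below the Threshold, Convergence Is Dimension-Free

A trained network does not minimize its weighted loss exactly. We measure its shortfall, under the weights it selects for itself, by

$$
R(q)=L_{w(q)}(q)-\inf_{q'}L_{w(q)}(q').
$$

**Theorem 2 (Global error bound).** *Consider the power rule with $\alpha<\ln2+\epsilon$. Let $c=(1-\alpha)\kappa$ and $\ell_i^\star=\ell_i(q^\star)$. In every instance, every predictor $q$ satisfies*

$$
\sum_i\pi_i\int_{\ell_i^\star}^{\ell_i(q)}\varphi(u)\bigl(1-e^{-\kappa(u-\ell_i^\star)}\bigr)\,du\;\le\;F(q)-F^\star\;\le\;\frac{R(q)}c \tag{5}
$$

*and*

$$
F(T(q))-F^\star\le(1-c)\bigl(F(q)-F^\star\bigr). \tag{6}
$$

*The constant $c$ in (5) cannot be replaced by any number larger than $\kappa$.*

Each integral in (5) is nonnegative and grows as $\ell_i(q)$ moves away from $\ell_i^\star$. Thus a model with small excess weighted loss has domain losses near the equilibrium ones, whatever its architecture or training history. For LARE, $F(q)-F^\star\le7.18\,R(q)$, and each refit multiplies the gap by at most $0.861$. The proof is in Appendix B.3.

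### 3.3 Above the Threshold, Optimization Is Hard

**Theorem 3 (Hardness).** *Fix $\alpha\in(\ln2,1)$ and $\epsilon=0$. There is $\delta_\alpha>0$ such that approximating $F^\star$ within a factor $1+\delta_\alpha$ is NP-hard. This holds even with binary labels and with each domain supported on at most two pairs.*

The reduction in Appendix B.4 uses the bistable instance as a bit and couples such bits along the edges of a graph. In contrast, for every $\alpha<\ln2$, Theorem 2 shrinks the initial gap by a factor $\delta$ in $O_\alpha(\log(1/\delta))$ explicit refits.

## 4 Beyond Power Rules: A Complete Classification

Call a rule *safe* if, in every instance, every equilibrium minimizes $F$. Define its *scale* by $m=-\varphi/\varphi'$. For a positive function $M$ on $(0,\infty)$, put

$$
\Lambda_M(u)=\frac{1-u}{M(-\ln u)}+\frac{u}{M(-\ln(1-u))},\qquad0<u<1.
$$

**Theorem 4 (All safe rules).** *A rule with scale $m$ is safe if and only if there is a concave function $M:(0,\infty)\to(0,\infty)$ with $M\le m$ and $\Lambda_M\le1$.*

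The bound on $\Lambda_M$ limits competition between two labels in one context. Concavity enters because a domain's weight depends on its average loss over many pairs. Appendix B.5 proves the theorem and derives Table 1.

**Table 1. Exact safety conditions.** Here $\alpha,\tau>0$ and $\epsilon\ge0$.

| Rule | $\varphi(\ell)$ | Safe exactly when |
|---|---|---|
| Inverse power (LARE: $\alpha=\frac12$) | $(\ell+\epsilon)^{-\alpha}$ | $\alpha\le\ln2+\epsilon$ |
| Inverse loss | $(\ell+\epsilon)^{-1}$ | $\epsilon\ge1-\ln2$ |
| Negative tilt | $e^{-\tau\ell}$ | $\tau\le1$ |
| Tilted inverse power | $(\ell+\epsilon)^{-\alpha}e^{-\tau\ell}$ | $\frac{\alpha}{\ln2+\epsilon}+\tau\le1$ |
| Inverse power of perplexity minus one | $(e^\ell-1)^{-\alpha}$ | $\alpha\le\frac12$ |
| Softmax of inverse losses | $e^{1/(\tau\ell)}$ | never |

## 5 Conclusion

For unrestricted cross-entropy prediction, uniqueness and tractability of inverse-power reweighting break down at the same exponent, $\ln2$. LARE lies strictly below it.

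These results concern the outcome of the controller and make no claim about downstream accuracy. They describe competition on contexts that do not identify their domain. Limited capacity is a second source of competition, and it admits no positive universal threshold. For example, in the one-parameter model with losses $\sigma(z-b)$ and $\sigma(-z-b)$, the sign of $F''(0)$ is that of

$$
\sigma''(-b)-\frac{\alpha\,\sigma'(-b)^2}{\sigma(-b)+\epsilon}.
$$

For every $\alpha>0$, this is negative when $b$ is large. This is why Theorem 2 measures excess loss against all predictors.

## Appendix A: Related Work

**Loss-dependent weights.** The closest work is J. Li et al. (2026), whose evidence for stable weights is empirical. Uncertainty weighting (Kendall et al., 2018) reduces to inverse-loss weighting when its auxiliary parameters are optimized. Kirchdorfer et al. (2024) make this explicit and propose the softmax rule in Table 1. Exponential tilts are studied by T. Li et al. (2021), and token-level probability weights by G. Li et al. (2026). The standard exp-concavity of log loss proves safety when $m\ge1$. This covers tilts with $\tau\le1$, but covers power rules only when $\alpha\le\epsilon$. We know of no earlier determination of the critical exponent or of the class of safe rules.

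**Iteratively reweighted minimization.** Refitting is a majorization–minimization method, as is Weiszfeld's (1937) algorithm. Our Lyapunov function is the usual half-quadratic one (Geman and Reynolds, 1992). For reweighted least squares, Peng et al. (2022) prove a global linear rate under a recovery condition, with a dependence on the sample count. Kümmerle et al. (2026) prove global linear rates and local dimension-free rates for nuclear-norm recovery. Theorem 2 treats a different loss, for which the rate is global and dimension-free without a condition on the data.

**Mixtures and inequalities.** Thudi et al. (2025) also pass to Bayes-optimal predictors. They show that choosing a mixture for a target task is then convex when there is no covariate shift. They do not consider feedback from losses to weights. Two of our ingredients are known, and we include their short proofs. Lemma 1 with $\epsilon=0$ is Topsøe's (2001) binary entropy bound. Lemma 3 belongs to the convexity theory of quasi-arithmetic means (Hardy et al., 1934; Páles and Pasteczka, 2021).

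## Appendix B: Theory

### B.1 A Strengthened Gibbs Inequality

For a positive continuous function $M$, define

$$
E_M(s,u)=\exp\Bigl(-\int_s^u\frac{dr}{M(r)}\Bigr),\qquad D_M(s,t)=\int_s^tE_M(s,u)\,du .
$$

For a rule with scale $m$, we have $D_m(s,t)=(\psi(t)-\psi(s))/\varphi(s)$. Hence

$$
F(q')-F(q)=\sum_i\pi_iw_i(q)\,D_m\bigl(\ell_i(q),\ell_i(q')\bigr). \tag{7}
$$

Considering $t\ge s$ and $t\le s$ separately shows that $M\le m$ implies $D_M\le D_m$. Call $M$ *strict* if $\Lambda_M(u)<1$ for all but finitely many $u$.

**Lemma 1.** *Let $1/M(s)=\alpha/(s+\epsilon)+\tau$, with $\alpha>0$ and $\epsilon,\tau\ge0$. Then $M$ is concave, and $\Lambda_M(u)\le\alpha/(\ln2+\epsilon)+\tau$, with equality exactly at $u=1/2$.*

*Proof.* The formula $M(s)=(s+\epsilon)/(\alpha+\tau(s+\epsilon))$ shows concavity. The function

$$
f(u)=\frac{1-u}{-\ln u}=\int_0^1u^t\,dt
$$

is strictly concave. Hence $f(u)+f(1-u)\le1/\ln2$, with equality only at $1/2$. Let $\chi(t)=t/(1+\epsilon t)$, which is increasing and concave. Then

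$$
\frac{\Lambda_M(u)-\tau}\alpha=(1-u)\,\chi\Bigl(\frac1{-\ln u}\Bigr)+u\,\chi\Bigl(\frac1{-\ln(1-u)}\Bigr)\le\chi\bigl(f(u)+f(1-u)\bigr)\le\frac1{\ln2+\epsilon}.
$$

Both inequalities are equalities at $u=1/2$, and the second is strict elsewhere. ∎

**Lemma 2.** *Let $M$ be positive, continuous, and nondecreasing, with $\Lambda_M\le1$. For positive probability vectors $q,q'$ on $n\ge2$ labels,*

$$
J(q'):=\sum_yq_y\,D_M(-\ln q_y,-\ln q'_y)\ge0 .
$$

*If $M$ is strict, equality holds only for $q'=q$.*

*Proof.* Put $\rho(u)=E_M(1,-\ln u)/u$. Then $\partial J/\partial q'_y=-\rho(q'_y)/\rho(q_y)$. The elasticity

$$
e(u)=\frac{u\rho'(u)}{\rho(u)}=\frac1{M(-\ln u)}-1
$$

is nondecreasing, and $(1-u)e(u)+u\,e(1-u)=\Lambda_M(u)-1$. Consequently,

$$
e(u)\le\Lambda_M(u)-1\quad(u\le\tfrac12),\qquad \frac d{du}\ln\frac{\rho(u)}{\rho(1-u)}=\frac{\Lambda_M(u)-1}{u(1-u)}. \tag{8}
$$

*Step 1: if $M$ is strict, $q$ is the only critical point of $J$ on the open simplex.* We use three facts:

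1. $\rho$ is strictly decreasing on $(0,1/2]$.
2. $\rho(u)/\rho(1-u)$ is strictly decreasing on $(0,1)$.
3. For $0<t<1$, the ratio $\rho(tv)/\rho(v)$ is nonincreasing in $v$.

The first two follow from (8). The third holds because the ratio has elasticity $e(tv)-e(v)\le0$.

At a critical point, there is $C>0$ with $\rho(q'_y)=C\rho(q_y)$ for all $y$. Suppose that $q'\ne q$ satisfies this relation. Exchanging $q$ and $q'$ in the relation if necessary, assume $C\ge1$.

Choose a label with probabilities $u$ under $q$ and $u'>u$ under $q'$. Since $\rho(u')\ge\rho(u)$, fact 1 forces $u'>1/2$. Put $t=(1-u')/(1-u)<1$. The remaining labels have total probabilities $1-u$ and $t(1-u)$. One of them, $y$, therefore satisfies

$$
q'_y\le tq_y\le1-u'<\tfrac12 .
$$

Facts 1, 3, and 2, in that order, give the contradiction

$$
C=\frac{\rho(q'_y)}{\rho(q_y)}\ge\frac{\rho(tq_y)}{\rho(q_y)}\ge\frac{\rho(1-u')}{\rho(1-u)}>\frac{\rho(u')}{\rho(u)}=C.
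$$

*Step 2: if $\sup\Lambda_M<1$, then $J\ge0$.* By (8), both $\rho(v)$ and $\rho(v)/\rho(1-v)$ tend to infinity as $v\to0$. Let $v$ and $\bar v$ be the smallest and largest coordinates of $q'$, so that $1/n\le\bar v\le1-v$. Since $\ln\rho$ is convex in $\ln u$,

$$
\rho(\bar v)\le\max\{\rho(1/n),\rho(1-v)\}.
$$

Thus $\rho(v)/\rho(\bar v)\to\infty$ uniformly as $v\to0$. There is therefore $\delta>0$ such that, whenever $v<\delta$, moving a little mass from the largest coordinate to the smallest strictly decreases $J$.

For $0<\delta'<\min(\delta,1/n)$, minimize $J$ over the compact set $\{\min_yq'_y\ge\delta'\}$. A minimizer has $v\ge\delta$, so it is a critical point. By Step 1 it equals $q$, where $J=0$. Now let $\delta'\to0$.

*Step 3: the general case.* Apply Step 2 to $aM$ with $a>1$, and let $a\downarrow1$. This gives $J\ge0$. Any zero of $J$ is then a critical point, so Step 1 gives the equality statement. ∎

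Taking $M(s)=s/\alpha$ and using Lemma 1 gives (4).

**Lemma 3.** *If $M$ is positive and concave on $(0,\infty)$, then $D_M$ is jointly concave.*

*Proof.* First suppose that $M$ is smooth, and write $D=D_M(s,t)$ and $E=E_M(s,t)$. From $D_t=E$ and $D_s=-1+D/M(s)$ we obtain

$$
D_{tt}=-\frac E{M(t)},\qquad D_{st}=\frac E{M(s)},\qquad D_{ss}=-\frac{M(s)-D+M'(s)D}{M(s)^2}.
$$

Integrate $\partial_u[E_M(s,u)M(u)]=E_M(s,u)(M'(u)-1)$ from $s$ to $t$. Since $M'$ is nonincreasing, for either order of $s$ and $t$,

$$
E\,M(t)=M(s)-D+\int_s^tE_M(s,u)M'(u)\,du\le M(s)-D+M'(s)D .
$$

Hence $D_{ss}\le-E\,M(t)/M(s)^2$, and the Hessian is negative semidefinite.

For general $M$, average $M(s\xi)$ over $\xi$ with a smooth density supported near $1$. These averages are smooth, positive, and concave, and they converge locally uniformly to $M$ as the support shrinks. Concavity of $D_M$ passes to the limit. ∎

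**Lemma 4.** *Let $M$ be positive and concave, with $\Lambda_M\le1$. In every instance, for all positive weights $w$ and all predictors $q'$,*

$$
\sum_i\pi_iw_i\,D_M\bigl(\ell_i(q_w),\ell_i(q')\bigr)\ge0 .
$$

*If $M$ is strict, equality holds only for $q'=q_w$.*

*Proof.* Write $\sum_i\pi_iw_iP_i(x,y)=\nu(x)q_w(y\mid x)$, where $\nu(x)>0$. By Lemma 3 and Jensen's inequality within each domain, the sum is at least

$$
\sum_x\nu(x)\sum_yq_w(y\mid x)\,D_M\bigl(-\ln q_w(y\mid x),-\ln q'(y\mid x)\bigr).
$$

A positive concave function on $(0,\infty)$ is continuous and nondecreasing. Lemma 2 therefore applies in each context. ∎

### B.2 Proof of Theorem 1

**Uniqueness.** Section 2.2 proves necessity. Suppose $\alpha\le\ln2+\epsilon$. Since $F\to\infty$ whenever a predicted probability tends to zero, $F$ has a minimizer, and this is an equilibrium. By Lemma 1, the scale $m(s)=(s+\epsilon)/\alpha$ is concave and strict, with $\Lambda_m\le1$. If $q$ is any equilibrium, (7) and Lemma 4 give $F(q')>F(q)$ for all $q'\ne q$. The equilibrium is therefore unique.

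**Convergence.** Normalize the logits to sum to zero in each context, which (3) preserves. Define

$$
V(\theta,h)=\sum_i\pi_i\bigl[\psi(h_i)+\varphi(h_i)(\ell_i(\theta)-h_i)\bigr].
$$

Concavity of $\psi$ gives $V(\theta,h)\ge F(\theta)$. The set $K=\{\theta:F(\theta)\le V(\theta_0,h_0)\}$ is compact. Let $B\subset(0,\infty)^k$ be a compact box containing $h_0$ and $\ell(K)$.

Suppose $(\theta_t,h_t)\in K\times B$, so that $h_{t+1}\in B$. Put $d=\ell(\theta_t)-h_t$ and $G=\nabla_\theta V(\theta_t,h_t)$. The positive constants below do not depend on $t$ or $\eta$. Since $\partial V/\partial h_i=\pi_i\varphi'(h_i)(\ell_i-h_i)$,

$$
V(\theta_t,h_{t+1})\le V(\theta_t,h_t)-c_1\|d\|^2.
$$

Next, $\nabla_\theta V(\theta_t,h_{t+1})=G+O(\|d\|)$, the step in $\theta$ is $-\eta G/\sum_j\pi_j\varphi(h_{j,t})$, and each $\ell_i$ has a bounded Hessian in $\theta$. Therefore

$$
V(\theta_{t+1},h_{t+1})\le V(\theta_t,h_{t+1})-c_2\eta\|G\|^2+C\eta\|G\|\|d\|+C\eta^2\|G\|^2 .
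$$

For small $\eta$, the total decrease is at least $(c_1\|d\|^2+c_2\eta\|G\|^2)/2$. By induction the iterates remain in $K\times B$, and summing the decreases gives $d\to0$ and $G\to0$. Every limit point of $\theta_t$ is thus a critical point of $F$, so the predictors converge to $q^\star$. ∎

### B.3 Proof of Theorem 2

The slack below the threshold lets us add an exponential tilt. Define $M$ by $1/M(s)=\alpha/(s+\epsilon)+\kappa$. By Lemma 1, $M$ is concave and $\Lambda_M\le1$. Also,

$$
E_M(s,t)=E_m(s,t)\,e^{-\kappa(t-s)}.
$$

Lemma 4 with $w=w(q^\star)$ gives

$$
\sum_i\pi_i\int_{\ell_i^\star}^{\ell_i(q)}\varphi(u)e^{-\kappa(u-\ell_i^\star)}\,du\ge0,
$$

which is the first inequality in (5).

**A pointwise comparison.** We claim that, for all $s,t>0$,

$$
e^{-cD_m(s,t)}\le1-cD_M(s,t). \tag{9}
$$

The right side minus the left side vanishes at $t=s$. Its derivative in $t$ is

$$
c\,E_m(s,t)\bigl(e^{-cD_m(s,t)}-e^{-\kappa(t-s)}\bigr).
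$$

For $t\ge s$, we have $D_m(s,t)\le t-s$ and $c\le\kappa$, so the derivative is nonnegative. For $t\le s$, put $r=(t+\epsilon)/(s+\epsilon)\le1$. Then

$$
-cD_m(s,t)=\kappa(s+\epsilon)(1-r^{1-\alpha})\le\kappa(s-t),
$$

so the derivative is nonpositive. This proves (9).

**An improving predictor.** Fix predictors $q,q'$, and write $s=-\ln q(y\mid x)$ and $s'=-\ln q'(y\mid x)$. By (9) and Lemma 2,

$$
Z(x):=\sum_yq(y\mid x)\,e^{-cD_m(s,s')}\le1 .
$$

The predictor $\tilde q(y\mid x)=q(y\mid x)e^{-cD_m(s,s')}/Z(x)$ therefore satisfies $-\ln\tilde q\le s+cD_m(s,s')$. Since $m$ is concave, Lemma 3 and Jensen's inequality give

$$
\ell_i(\tilde q)\le\ell_i(q)+c\,D_m\bigl(\ell_i(q),\ell_i(q')\bigr).
$$

Multiply by $\pi_iw_i(q)$, sum over $i$, and use (7). This yields $R(q)\ge c\,(F(q)-F(q'))$. Optimizing over $q'$ proves the second inequality in (5). This step does not use the support assumption, so it also covers networks that put mass on labels that never occur.

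**Rate and sharpness.** Concavity of $\psi$ gives $F(T(q))\le F(q)-R(q)$, and (6) follows. In the instance of Section 2.2, equation (2) gives, as $z\to0$,

$$
F(z)-F^\star\sim\frac{\varphi(\ln2)}8\,\kappa z^2,\qquad R(z)\sim\frac{\varphi(\ln2)}8\,(z-T(z))^2\sim\frac{\varphi(\ln2)}8\,\kappa^2z^2 .
$$

Thus $R/(F-F^\star)\to\kappa$. ∎

### B.4 Proof of Theorem 3

We use the following result (Berman and Karpinski, 1999; Alimonti and Kann, 2000). For some $\eta_0>0$, it is NP-hard to estimate the maximum cut of an $n$-vertex graph of maximum degree three to within $\eta_0n$.

**One bit.** Let $U(z)=\psi(\sigma(z))+\psi(\sigma(-z))$ and $\Gamma(z)=\ln(\sigma(-z)/\sigma(z))$. Put $u=1/(1+e^{-z})$. With $f$ as in Lemma 1,

$$
U'(z)=(1-u)\,\sigma(z)^{-\alpha}\bigl(e^{z-\alpha\Gamma(z)}-1\bigr),\qquad\Gamma'(z)=f(u)+f(1-u).
$$

On $[0,\infty)$, $\Gamma'$ decreases strictly from $1/\ln2$ to $1$. Hence $z-\alpha\Gamma(z)$ is strictly convex there. It vanishes at $0$ with negative slope and has limiting slope $1-\alpha>0$. It therefore has exactly one positive zero $z_0$, at which its slope is positive.

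The even function $U$ thus has exactly two minimizers $\pm z_0$, and $U''(z_0)>0$. It also tends to infinity. With $d(z)=\min\{1,\bigl||z|-z_0\bigr|\}$, there is $c_0>0$ such that

$$
U(z)\ge U(z_0)+c_0\,d(z)^2. \tag{10}
$$

**Coupling the bits.** Take a graph with $n$ vertices, edge set $\mathcal E$, and maximum degree three. Each vertex $a$ becomes a context with labels $\pm$ and logit $z_a$. For each pair $(a,\pm)$, add a point-mass domain of weight $1$. For each edge $ab$, add two domains of rational weight $\delta\in(0,1)$, uniform on $\{(a,+),(b,-)\}$ and on $\{(a,-),(b,+)\}$. Normalizing these weights gives $\pi$, and

$$
\widetilde F(z):=(2n+2\delta|\mathcal E|)\,F(z)=\sum_aU(z_a)+\delta\sum_{ab\in\mathcal E}H(z_a,z_b),
$$

where

$$
H(z,z')=\psi\Bigl(\frac{\sigma(z)+\sigma(-z')}2\Bigr)+\psi\Bigl(\frac{\sigma(-z)+\sigma(z')}2\Bigr).
$$

On $\{\pm z_0\}^2$, the function $H$ takes one value $H_0$ for equal signs and a value $H_0-\Delta$ for opposite signs. Strict concavity of $\psi$ gives $\Delta>0$.

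**Rounding.** Let $\hat z$ be a point of $\{\pm z_0\}$ nearest to $z$. Since $H$ is nonnegative and locally Lipschitz, there is a constant $L$ with

$$
H(z,z')\ge H(\hat z,\hat z')-L\bigl(d(z)+d(z')\bigr).
$$

Round every coordinate. Using (10) and the degree bound,

$$
\widetilde F(z)-\widetilde F(\hat z)\ge\sum_a\bigl(c_0d(z_a)^2-3L\delta\,d(z_a)\bigr)\ge-\frac{9L^2}{4c_0}\,\delta^2n .
$$

It follows that

$$
\min\widetilde F=nU(z_0)+\delta|\mathcal E|H_0-\delta\Delta\cdot\mathrm{MaxCut}+O_\alpha(\delta^2n).
$$

Since $\min\widetilde F=O_\alpha(n)$, a $(1+\delta^2)$-approximation to $F^\star$ determines the maximum cut to within $O_\alpha(\delta n)$. The constants $U(z_0)$, $H_0$, and $\Delta$ are needed only to fixed precision. Choose $\delta$ small enough that the error is below $\eta_0n$, and set $\delta_\alpha=\delta^2$. ∎

### B.5 Proof of Theorem 4

Sufficiency follows from (7), the inequality $D_m\ge D_M$, and Lemma 4. For necessity, we try to build $M$ as an infimum of lines. If this fails, duality gives a finite obstruction, which we turn into an instance with a suboptimal equilibrium.

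**Step 1: a family of linear constraints.** For each level $\ell>0$, choose a slope $b_\ell\in[0,m(\ell)/\ell]$. The line $A_\ell(s)=m(\ell)+b_\ell(s-\ell)$ is positive on $(0,\infty)$. A *test* consists of levels $\ell,\ell'>0$, a probability $u\in(0,1)$, and values $v,v'\in\mathbb R$. It imposes the constraint

$$
u(1-u)(v-v')^2\le u\,v^2A+(1-u)\,v'^2A', \tag{11}
$$

where $A=A_\ell(-\ln u)$ and $A'=A_{\ell'}(-\ln(1-u))$.

Suppose that some choice of slopes passes every test. Taking $v=1/(uA)$ and $v'=-1/((1-u)A')$ gives

$$
\frac{1-u}A+\frac u{A'}\le1 .
$$

The function $M=\inf_\ell A_\ell$ is then concave and satisfies $M(-\ln u)\ge1-u>0$. Taking suprema over $\ell$ and $\ell'$ gives $\Lambda_M\le1$. Also $M(\ell)\le A_\ell(\ell)=m(\ell)$, so $M$ is the required function.

It remains to show that the rule is unsafe if no choice of slopes passes every test.

**Step 2: a finite obstruction.** The product of the slope intervals is compact, and each constraint is closed. Hence finitely many tests already have no common solution. The constraints are affine in the slopes. By the minimax theorem, there are weights $\mu_j\ge0$ on these tests such that the weighted sum of (11) fails for every choice of slopes. Discard the tests of weight zero.

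Each test has two *ends*, $(\ell,u,v)$ and $(\ell',1-u,v')$. Write $(\ell_e,u_e,v_e)$ for an end $e$, and $\mu_e$ for the weight of its test. Define

$$
Q_0=\sum_j\mu_ju_j(1-u_j)(v_j-v'_j)^2,\qquad W_\ell=\sum_{e:\ell_e=\ell}\mu_eu_ev_e^2,\qquad S_\ell=\sum_{e:\ell_e=\ell}\mu_eu_ev_e^2\ln\frac1{u_e}.
$$

The weighted right side of (11) is $\sum_\ell[m(\ell)W_\ell+b_\ell(S_\ell-\ell W_\ell)]$, summed over the finitely many levels that occur. Maximizing over the slopes gives

$$
Q_0>\sum_\ell m(\ell)\max\{W_\ell,\ S_\ell/\ell\}.
$$

This strict inequality survives small changes in the $v_e$. We may therefore assume that every $v_e$ lies in $G_{N_0}$ for some $r>1$ and some $N_0$, where

$$
G_N=\{\pm r^n:n\in\mathbb Z,\ |n|\le N\}.
$$

Choose numbers $Z_\ell>\max\{W_\ell,S_\ell/\ell\}$ for which we still have

$$
Q_0>\sum_\ell m(\ell)Z_\ell. \tag{12}
$$

**Step 3: an instance.** Fix a large $N$. Create a domain $i=(\ell,h)$ for each occurring level $\ell$ and each $h\in G_{N+N_0}$. It will have total mass $\lambda_i=Z_\ell/h^2$, and $P_i$ will be its mass distribution divided by $\lambda_i$.

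For each test $j$ and each $g\in G_N$, create a context whose two labels are the ends of the test. Assign the label $e$ entirely to the domain $(\ell_e,gv_e)$, with mass $\mu_eu_e/g^2$. Let $q$ be the predictor proportional to mass in each context. It gives this label probability $u_e$.

A domain $(\ell,h)$ receives each end of level $\ell$ at most once, namely for $g=h/v_e$. Its mass so far is thus at most $W_\ell/h^2<\lambda_i$. Its mass-weighted loss under $q$ is at most $S_\ell/h^2<\ell\lambda_i$.

Put its remaining mass on a new private context. Every positive number is the entropy of some positive probability vector of finite length. We can therefore choose the label distribution in that context so that $\ell_i(q)=\ell$ exactly.

Finally, set $\pi_i\propto\lambda_i/\varphi(\ell_i(q))$. Then $\pi_iw_i(q)\propto\lambda_i$, so $q$ is an equilibrium.

**Step 4: a direction of negative curvature.** Each pair $(x,y)$ belongs to a single domain $i=(\ell,h_i)$; write $h(x,y)=h_i$. Consider the predictors

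$$
q_t(y\mid x)\propto q(y\mid x)\,e^{t\,h(x,y)}.
$$

Let $\nu(x)$ be the total mass of context $x$, and put $Q=\sum_x\nu(x)\operatorname{Var}_{q(\cdot\mid x)}h$. With dots denoting derivatives at $t=0$,

$$
\sum_i\lambda_i\ddot\ell_i=Q,\qquad\sum_i\lambda_ih_i\dot\ell_i=-Q .
$$

The second derivative of $F(q_t)$ at $0$ is a positive multiple of

$$
Q-\sum_i\frac{\lambda_i\dot\ell_i^{\,2}}{m(\ell_i)}\;\le\;Q-\frac{Q^2}{\sum_i\lambda_im(\ell_i)h_i^2}, \tag{13}
$$

where the inequality is Cauchy–Schwarz. Private contexts contribute no variance, so the construction gives

$$
Q=|G_N|\,Q_0,\qquad\sum_i\lambda_im(\ell_i)h_i^2=|G_{N+N_0}|\sum_\ell m(\ell)Z_\ell .
$$

Since $|G_{N+N_0}|/|G_N|\to1$, inequality (12) makes (13) negative for large $N$. The equilibrium $q$ is then not even a local minimizer, so the rule is unsafe. ∎

**Derivation of Table 1.** If $M\le m$, then $\Lambda_m\le\Lambda_M$. Theorem 4 therefore shows that $\Lambda_m\le1$ is necessary for safety, and sufficient when $m$ is concave. Lemma 1 gives the first, second, and fourth rows. In the third row, $m=1/\tau$ and $\Lambda_m\equiv\tau$. In the fifth, $m(s)=(1-e^{-s})/\alpha$ is concave and $\Lambda_m\equiv2\alpha$. In the sixth, $m(s)=\tau s^2$, so $\Lambda_m(u)\to\infty$ as $u\to1$.
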